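# A SHORT PROOF OF THE BIAS BOUNDS FOR MULTI-AGENT INTERPOLATED POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixing a joint critic with a factorized critic introduces bias into the objective of a multi-agent policy gradient. The main theorem of *Multi-Agent Interpolated Policy Gradients* bounds this bias, first for an arbitrary critic and then for a least-squares additive critic. This paper gives a short, self-contained proof of both bounds. The error of the additive critic at the greedy action is the mean of a finite difference that vanishes on additive functions. When this difference is expanded around the sampled action, its first-order terms cancel. The argument also strengthens the theorem by removing a factor that can be exponential in the number of agents.

## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning often approximates a joint Q-function by a sum of individual utilities (Sunehag et al. (2017)). The Multi-Agent Interpolated Policy Gradient method (MAIPG; Anonymous (n.d.), hereafter "the source") gives such a critic weight $\nu$ in its objective. Its central guarantee is the performance bound in its Section 4.2, consisting of its Propositions 3 and 4. We take this pair as its main theorem.

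The original proof treats two errors. For the gap between the stochastic and greedy policies, it imports an imitation-learning lemma (Xu et al. (2020)) and applies Pinsker's and Jensen's inequalities. For the critic error, it builds a competing critic from two Taylor expansions, one in the actions and one in the utilities. It then compares regression losses, isolates the greedy action, changes the state distribution, and applies Jensen's inequality again.

In this paper, we compute the critic error exactly from the normal equations and bound it with one Taylor estimate. This removes both the competing critic and the passage from mean-square to pointwise error. One Bellman step handles the policy gap. The complete proof consists of the three short arguments in Appendices B.1 and B.2, and it relies on no cited result. Appendix A credits the classical ideas behind it.

## 2 BACKGROUND

### 2.1 PRELIMINARIES

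We use the model of the source. There are $n$ agents, a finite or countable state space, a finite individual action set $\mathcal A\subset[-1,1]^m$, rewards $|r|\le1$, a discount $\gamma\in[0,1)$ and an initial distribution $\rho$. The reward bound, the discrete actions and their normalization are the conventions of its Appendix B.4. As in its equation (15), the agents act independently:
$$\pi(a|s)=\prod_i\pi_i(a_i|s).$$
The greedy policy $\mu$ has components $\mu_i(s)\in\arg\max_{a_i}\pi_i(a_i|s)$.

The value functions $V^\pi,Q^\pi,V^\mu,Q^\mu$ are bounded in absolute value by $1/(1-\gamma)$. The visitation distribution $d^\pi_\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s)$ is positive wherever $\rho$ is. All norms are Euclidean.

### 2.2 INTERPOLATED OBJECTIVE AND VALUE FACTORIZATION

For a critic $\hat Q$ and a weight $\nu\in[0,1]$, the true and interpolated objectives are
$$J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s),\qquad \hat J(\pi)=(1-\nu)J(\pi)+\nu\,\mathbb E_{s\sim\rho}\hat Q(s,\mu(s)).$$

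The linear class $\mathcal Q$ consists of all functions $\sum_iq_i(s,a_i)$, with mixing weights and intercepts absorbed into the tables $q_i$. An *additive critic* is any solution of
$$\hat Q\in\arg\min_{q\in\mathcal Q}\ \mathbb E_{s\sim d^\pi_\rho,\,a\sim\pi}\big(Q^\mu(s,a)-q(s,a)\big)^2.\tag{1}$$

### 2.3 THE PERFORMANCE BOUNDS

Put $\epsilon=\sup_s|\log\pi(\mu(s)|s)|$ and $\delta=\sup_{s,a}|Q^\mu(s,a)-\hat Q(s,a)|$. The first part of the theorem states that every critic satisfies
$$|J(\pi)-\hat J(\pi)|\le\frac{2\sqrt{2\epsilon}}{(1-\gamma)^2}\nu+\nu\delta.\tag{2}$$

The second part makes two assumptions at every state $s$.

* **(A1)** $Q^\mu(s,\cdot)$ extends to a differentiable function on $[-1,1]^{mn}$ whose gradient is $L$-Lipschitz.
* **(A2)** $\Pr_{a\sim\pi(\cdot|s)}\big(\|a-\mu(s)\|>\sigma\big)\le\sigma^4$.

It states that an additive critic then satisfies
$$|J(\pi)-\hat J(\pi)|\le\frac{2\sqrt{2\epsilon}}{(1-\gamma)^2}\nu+\nu cL\sigma^2e^{\epsilon/2}.\tag{3}$$
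The constant $c$ is unspecified in the statement. In the original proof it depends on $m$, $n$ and $\gamma$.

## 3 METHOD

The critic enters $\hat J$ only at the greedy action. Define its error there by
$$\mathcal E(s)=Q^\mu(s,\mu(s))-\hat Q(s,\mu(s)).$$
Since $V^\mu(s)=Q^\mu(s,\mu(s))$,
$$J(\pi)-\hat J(\pi)=\nu\,\mathbb E_{s\sim\rho}\big[V^\pi(s)-V^\mu(s)+\mathcal E(s)\big].\tag{4}$$

Fix $s$ and abbreviate $\mu=\mu(s)$. Let $a^{(i)}=(\mu_i,a_{-i})$ be the joint action $a$ with agent $i$ switched to its greedy action. For a function $g$ of the joint action, set
$$Ig(a)=\big[g(\mu)-g(a)\big]-\sum_{i=1}^n\big[g(a^{(i)})-g(a)\big].\tag{5}$$
This is the gain from switching all agents together, minus the gains from switching each one alone. If $g(a)=\sum_ig_i(a_i)$, both parts equal $\sum_i[g_i(\mu_i)-g_i(a_i)]$, so $Ig=0$.

**Proposition 1** (Error at the greedy action). *Let $\hat Q$ be an additive critic, let $d^\pi_\rho(s)>0$, and put $f=Q^\mu(s,\cdot)$. Then*
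$$\mathcal E(s)=\mathbb E_{a\sim\pi(\cdot|s)}\,If(a).\tag{6}$$

The right side does not involve $\hat Q$, so the regression problem plays no further role. The proof is in Appendix B.1.

## 4 THEORETICAL ANALYSIS

We first obtain stronger forms of (2) and (3), and then record a by-product. The proofs are in Appendix B.

### 4.1 THE TWO BIAS BOUNDS

**Proposition 2** (Bias of an arbitrary critic). *Every critic satisfies*
$$|J(\pi)-\hat J(\pi)|\le\frac{2(1-e^{-\epsilon})}{(1-\gamma)^2}\nu+\nu\,\mathbb E_{s\sim\rho}|\mathcal E(s)|.\tag{7}$$

This implies (2), because $|\mathcal E(s)|\le\delta$ and $1-e^{-\epsilon}\le\min(1,\epsilon)\le\sqrt\epsilon$.

**Proposition 3** (Bias of an additive critic). *Under (A1) and (A2), an additive critic satisfies*
$$|J(\pi)-\hat J(\pi)|\le\frac{2(1-e^{-\epsilon})}{(1-\gamma)^2}\nu+\nu(1+4mn)L\sigma^2.\tag{8}$$

This implies (3) with $c=1+4mn$, which is explicit and independent of $\gamma$. The factor $e^{\epsilon/2}$ is no longer needed. That factor equals $p^{-n/2}$ when each agent plays its greedy action with probability $p$.

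### 4.2 A BOUND WITHOUT SMOOTHNESS

**Proposition 4** (Bias without smoothness). *With neither (A1) nor (A2) assumed, an additive critic satisfies*
$$|J(\pi)-\hat J(\pi)|\le\frac{2\epsilon}{(1-\gamma)^2}\nu.\tag{9}$$

For $\epsilon\le2$ we have $\epsilon\le\sqrt{2\epsilon}$. Hence, for the nearly deterministic policies that motivate (3), its second term can be deleted.

## 5 EXAMPLES

Two one-state games with $\gamma=0$ and $\nu>0$ show the role of the hypotheses.

**The second term of (3) is needed for large $\epsilon$.** Let $n\ge2$ agents each choose uniformly among $n$ actions, and break ties to define $\mu$. The reward is $1$ if $a_i=\mu_i$ for some $i$, and $0$ otherwise. Put $u=(1-1/n)^n\ge1/4$. Then $J=1-u$, and (6) gives $\hat Q(\mu)=1-u+nu$. The bias is therefore at least $\nu n/4$, while $\sqrt\epsilon=\sqrt{n\log n}=o(n)$.

**The definition of $\epsilon$ requires probabilities.** The source proves its bounds for discrete actions, and they fail if $\pi$ is read as a density. Let one agent draw $a\in[-1,1]$ with density $(1+a)/2$, and take $r(a)=\hat Q(a)=a$. Then $\mu=1$ and $\epsilon=\delta=L=0$, and (A2) holds with $\sigma=1$. However, $J=1/3$, so the bias is $2\nu/3$.

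## 6 CONCLUSION AND FUTURE WORKS

The bias bounds for MAIPG follow from the normal equations, one Taylor estimate at the sampled action, and one Bellman step. The exact formula for the critic error also removes the factor $e^{\epsilon/2}$. We leave open whether a comparable formula exists for nonlinear monotone mixing networks.

## REFERENCES

Anonymous (n.d.). Multi-agent interpolated policy gradients. Manuscript.

S. Gu, T. Lillicrap, Z. Ghahramani, R. E. Turner, B. Schölkopf and S. Levine (2017). Interpolated policy gradient: Merging on-policy and off-policy gradient estimation for deep reinforcement learning. arXiv:1706.00387.

J. Hájek (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* 39.

W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

M. Kearns and S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.

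F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Woźniakowski (2010). On decompositions of multivariate functions. *Mathematics of Computation* 79.

S. Lobel and R. Parr (2024). An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

S. Ross and J. A. Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.

P. Sunehag et al. (2017). Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296.

L. Wan et al. (2022). Greedy based value representation for optimal coordination in multi-agent reinforcement learning. arXiv:2211.12075.

J. Wang, Z. Ren, B. Han, J. Ye and C. Zhang (2021). Towards understanding cooperative multi-agent Q-learning with value factorization. arXiv:2006.00587.

Y. Wang, B. Han, T. Wang, H. Dong and C. Zhang (2020). DOP: Off-policy multi-agent decomposed policy gradients. arXiv:2007.12322.

T. Xu, Z. Li and Y. Yu (2020). Error bounds of imitating policies and environments. arXiv:2010.11876.

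## A RELATED WORKS

**Interpolated policy gradients.** The closest work is the source, from which we take the statements (2) and (3) and the split (4). We know of no other proof of (3). Its single-agent predecessor is Theorem 2 of Gu et al. (2017).

**Additive approximation.** Least-squares additive approximation under a product measure goes back to Hoeffding (1948) and Hájek (1968). Wang et al. (2021, Theorem 1) derive its closed form for linear value factorization, and Wan et al. (2022) compute it under near-greedy exploration. Proposition 1 rearranges that classical formula at a single point, and we prove it directly. The quantity $Ig(a)$ is the remainder at $\mu$ of the first-order anchored decomposition with anchor $a$ (see Kuo et al. (2010)).

The observation that a smooth Q-function is additive up to second order near the greedy action appears in Wang et al. (2020, Fact 2). Our contribution is to combine the projection formula with an expansion at the sampled action, which bounds the fitted critic pointwise.

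**Policy perturbation.** The Bellman step below is the standard simulation-lemma argument (see Kearns & Singh (2002), and Lobel & Parr (2024) for a sharp form). Bounds linear in the probability of disagreement are familiar from imitation learning (Ross & Bagnell (2010); Xu et al. (2020)). We claim no novelty for this step.

## B OMITTED PROOFS

When a state $s$ is fixed, we write $\mu=\mu(s)$ and $f=Q^\mu(s,\cdot)$, and an unmarked $\mathbb E$ is over $a\sim\pi(\cdot|s)$.

### B.1 OMITTED PROOFS IN SECTION 3

**Proposition 1.** *For an additive critic, $\mathcal E(s)=\mathbb E\,If(a)$ whenever $d^\pi_\rho(s)>0$.*

*Proof.* Let $R=f-\hat Q(s,\cdot)$. Adding a multiple of $1$ or of $\mathbf 1\{a_i=\mu_i\}$ to $\hat Q$ at the state $s$ keeps it in $\mathcal Q$. The derivative of the loss (1) in these directions must vanish, so
$$\mathbb E\,R(a)=0,\qquad \mathbb E\,R(a^{(i)})=\mathbb E\big[R(a)\mid a_i=\mu_i\big]=0.$$
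The conditional form uses the independence of the agents and $\pi_i(\mu_i|s)>0$. Taking expectations in (5) now gives $\mathbb E\,IR(a)=R(\mu)=\mathcal E(s)$. Finally, $IR=If$ because $\hat Q(s,\cdot)$ is additive. $\square$

### B.2 OMITTED PROOFS IN SECTION 4.1

**Proposition 2.** *Every critic satisfies (7).*

*Proof.* Let $\Delta=\sup_s|V^\pi(s)-V^\mu(s)|$, which is finite. For every $s$,
$$V^\pi(s)-V^\mu(s)=\mathbb E\big[Q^\pi(s,a)-Q^\mu(s,\mu)\big].$$
When $a=\mu$, the two terms share their first reward and transition, so the bracket is at most $\gamma\Delta$ in absolute value. The event $a\ne\mu$ has probability at most $1-e^{-\epsilon}$, and on it the bracket is at most $2/(1-\gamma)$ in absolute value. Hence
$$\Delta\le\gamma\Delta+\frac{2(1-e^{-\epsilon})}{1-\gamma},\qquad\text{that is,}\qquad\Delta\le\frac{2(1-e^{-\epsilon})}{(1-\gamma)^2}.\tag{10}$$
Substituting into (4) gives (7). $\square$

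**Proposition 3.** *Under (A1) and (A2), an additive critic satisfies (8).*

*Proof.* Fix $s$ with $\rho(s)>0$. By (A1), integrating $\nabla f$ along the segment from $a$ to $b$ gives
$$\big|f(b)-f(a)-\langle\nabla f(a),b-a\rangle\big|\le\tfrac L2\|b-a\|^2.$$
Apply this to each bracket of $If(a)$. The vectors $a^{(i)}-a$ sum to $\mu-a$, so the linear terms cancel. These vectors are also mutually orthogonal, so
$$|If(a)|\le\tfrac L2\|\mu-a\|^2+\tfrac L2\sum_i\|a^{(i)}-a\|^2=L\|a-\mu\|^2.$$
By Proposition 1, (A2) and $\|a-\mu\|^2\le4mn$,
$$|\mathcal E(s)|\le L\,\mathbb E\|a-\mu\|^2\le L\big(\sigma^2+4mn\min(1,\sigma^4)\big)\le(1+4mn)L\sigma^2.$$
Substituting into (7) gives (8). $\square$

This completes the proof of the main theorem.

### B.3 OMITTED PROOFS IN SECTION 4.2

**Proposition 4.** *Every additive critic satisfies (9).*

*Proof.* Fix $s$ with $\rho(s)>0$ and put $p_i=\pi_i(\mu_i|s)$. Rearranging (6) gives
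$$\hat Q(s,\mu)-V^\pi(s)=\mathbb E\big[Q^\mu(s,a)-Q^\pi(s,a)\big]+\sum_i\mathbb E\big[f(a^{(i)})-f(a)\big].$$
By (10), the first term has absolute value at most $\gamma\Delta\le2\gamma\epsilon/(1-\gamma)^2$. The $i$-th bracket vanishes when $a_i=\mu_i$, so its mean has absolute value at most $2(1-p_i)/(1-\gamma)$. Since $\sum_i(1-p_i)\le-\sum_i\log p_i\le\epsilon$,
$$|\hat Q(s,\mu)-V^\pi(s)|\le\frac{2\gamma\epsilon}{(1-\gamma)^2}+\frac{2\epsilon}{1-\gamma}=\frac{2\epsilon}{(1-\gamma)^2}.$$
Averaging over $\rho$ and multiplying by $\nu$ gives (9). $\square$

## C CORRELATED POLICIES

Proposition 1 uses the independence of the agents, which is part of the source's model. For correlated policies with $\epsilon<\infty$, Proposition 2 is unchanged, and (3) can be recovered by applying the source's comparison idea one state at a time.

Fix $s$ with $\rho(s)>0$. The tangent plane $T$ of $f$ at $\mu$ is additive, so replacing $\hat Q(s,\cdot)$ by $T$ cannot lower the loss (1). With $R=f-\hat Q(s,\cdot)$, assumptions (A1) and (A2) give
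$$e^{-\epsilon}\mathcal E(s)^2\le\mathbb E\,R^2\le\mathbb E(f-T)^2\le\tfrac{L^2}4\,\mathbb E\|a-\mu\|^4\le\tfrac{L^2}4(1+16m^2n^2)\sigma^4.$$
Together with (7), this yields (3), again with $c=1+4mn$. The first inequality is where the factor $e^{\epsilon/2}$ arises, and it is the step that Proposition 1 avoids.
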